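# THE BEST RECURSIVE APPROXIMATION OF A KAPLAN–MEIER WEIGHTED KERNEL ESTIMATOR OF THE DENSITY

Claude

*Autonomous unpublished manuscript*

A recursive kernel estimator of the density stops being recursive when it is given Kaplan–Meier weights, because new observations change the earlier weights. In this paper, we ask how closely it can be followed by a true recursion, which weights each observation once, on arrival. We first prove, for all such recursions, a lower bound of order $1/(n^2h_n)$ on the mean integrated squared distance, on average over time. Then, for kernels with a nonincreasing Fourier transform, we attain this bound, constant included, with the weight that makes the two estimators agree at the newest observation. Simply freezing the Kaplan–Meier weights leaves a distance of order $1/n$ and cancels exactly the variance reduction due to estimating the censoring law, whereas the new weights keep it. Finally, we give a uniform almost complete rate for the new estimator.

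*Keywords:* recursive kernel estimator, density, right censored data, Kaplan–Meier weights, exact constant, almost complete convergence

*Classification:* 62G07, 62G20, 62L12, 62N02

## 1. INTRODUCTION

Recursive kernel estimation of a density goes back to [17]. Its appeal is that a new observation adds one kernel to the current curve and only rescales the older terms. The usual variants were gathered by [1] into one family, indexed by $\ell\in[0,1]$.

For right censored data, [6] and [14] studied recursive kernel estimators of the conditional density. Recently, [7] extended the family of [1] by dividing each uncensored term by the Kaplan–Meier estimator of the censoring survival function, and established almost complete convergence with rates.

However, these weights depend on the whole sample. The updating formula displayed after equation (3) of [7] keeps each weight at its initial value, so it computes a different estimator from the one studied there. The papers [2] and [11] avoid such weights by estimating the hazard as a ratio of two recursive averages. We know of no work that asks how far a true recursion must remain from the Kaplan–Meier weighted estimator.

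We answer this question with an exact constant. For $h_n$ of order $n^{-1/5}$, the formula of [7] is at root mean square distance of order $n^{-1/2}$ from its target, while the best possible order is $n^{-9/10}$. The difference is of second order for the value of the density at a point, but of first order for its integrals, such as probabilities of intervals.

The optimal update is an orthogonal projection. This device is due to [4], and it appears in adaptive filtering as the normalized kernel least mean squares algorithm [8]. Tracking errors of such filters have been computed since [16], in particular by the energy balance of [18], which our upper bound also uses. Our contribution is the lower bound over all weights, linear or not, and the proof that the projection attains it for the Kaplan–Meier target.

Section 2 defines the estimators. Section 3 treats the optimal and the frozen weights, Section 4 the uniform almost complete convergence, and Section 5 an example. All proofs are in the Appendix.

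## 2. ESTIMATION

Let $T\ge0$ be a lifetime with density $f$, and $C\geq 0$ a censoring time with survival function $G$. We observe i.i.d. copies $(Y_i,\delta_i)$ of $Y=T\wedge C$ and $\delta=1_{\{T\le C\}}$. Put $H(t)=P(Y\ge t)$ and $Q(t)=P(Y\le t,\delta=0)$, with empirical versions $H_n$ and $Q_n$. We use the left continuous version of the estimator of [5],

$$G_n(t)=\prod_{j\le n:\ \delta_j=0,\ Y_j<t}\Big(1-\frac1{nH_n(Y_j)}\Big).$$

It satisfies $G_n\ge H_n$, so $G_n(Y_i)\ge1/n$ for $i\le n$.

As in Remark 3.1 of [7], kernels are placed only at observations in a fixed interval $J=[\theta_0,\theta]$, $0\le\theta_0<\theta$. Given a kernel $K$, bandwidths $h_i$ and $\ell\in[0,1]$, set

$$d_i=\delta_i1_J(Y_i),\quad K_i=\frac1{h_i}K\Big(\frac{\cdot}{h_i}\Big),\quad k_i=K_i(\cdot-Y_i),\quad \pi_{n,i}=\frac{h_i^{1-\ell}}{\sum_{j\le n}h_j^{1-\ell}}.$$

The pseudo estimator and the feasible estimator of [7] are

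$$\widetilde f_n=\sum_{i=1}^n\pi_{n,i}\frac{d_i}{G(Y_i)}k_i,\qquad \widehat f_n=\sum_{i=1}^n\pi_{n,i}\frac{d_i}{G_n(Y_i)}k_i.\tag{1}$$

Let $\mathcal A_n$ be generated by the first $n$ observations and an independent random seed. A *weighting* is any sequence $w=(w_n)$ of real $\mathcal A_n$-measurable variables. It may use the entire past and may even depend on $f$ and $G$. It defines the recursion

$$f_0^w=0,\qquad f_n^w=(1-\pi_{n,n})f_{n-1}^w+\pi_{n,n}w_nd_nk_n.\tag{2}$$

The updating formula of [7] is (2) with the *frozen* weights $w_n^\circ=1/G_n(Y_n)$. We propose instead the *interpolating* weights

$$w_n^*=\frac{\widehat f_n(Y_n)-(1-\pi_{n,n})f_{n-1}^*(Y_n)}{\pi_{n,n}K_n(0)}.\tag{3}$$

The corresponding estimators are denoted by $f_n^\circ$ and $f_n^*$. Formula (3) says that $f_n^*(Y_n)=\widehat f_n(Y_n)$ whenever $d_n=1$. It involves no unknown quantity and no new tuning parameter.

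Both weightings use the stored sample and can be computed in $O(n)$ operations. Updating the curve at $m$ points therefore costs $O(n+m)$, against $O(nm)$ for a direct recomputation of $\widehat f_n$.

## 3. BEST RECURSIVE APPROXIMATION

### 3.1. Optimal weights

Write $\mathcal Fx(\xi)=\int e^{i\xi t}x(t)\,dt$ and $\phi=\mathcal FK$. We use the following conditions.

- (C.1) $T$ and $C$ are independent, $G$ is continuous on $\mathbb R$, and $H(\theta)>0$.
- (F.1) The restriction of $f$ to $J$ is continuous and positive.
- (H.1) $h_n=h_1n^{-a}$, with $0<a<1/2$.
- (K.1) $K$ is a bounded even probability density, nonincreasing on $[0,\infty)$.
- (K.2) $K$ is continuous and $\phi$ is nonincreasing on $[0,\infty)$.

The first four are assumed throughout the paper. We put

$$b=a(1-\ell),\qquad v(t)=\int_0^t\frac{dQ}{H^2},\qquad A(K)=\frac1{2\pi}\int|\phi(\xi)|\,d\xi\in(0,\infty].$$

**Remark 3.1.** Under (K.2), $\phi$ is nonnegative. It is then integrable, since $K$ is bounded, and $A(K)=K(0)$. The Gaussian, Laplace and logistic kernels satisfy (K.2). So does the compactly supported kernel $\frac32(1-|u|)_+^2$, for which $\phi(\xi)=6(\xi-\sin\xi)/\xi^3$.

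A recursive estimator is meant to be consulted at all times, so we average its error over time. For a continuous positive function $\omega$ on $J$, let

$$\mathcal R_N(w)=\frac1N\sum_{n=1}^Nn^2h_n\,E\int_J(f_n^w-\widehat f_n)^2\,\omega.\tag{4}$$

**Theorem 3.2.**

(i) For every weighting $w$, with the convention $\infty\cdot0=0$,

$$\liminf_{N\to\infty}\mathcal R_N(w)\ \ge\ A(K)\int_J\frac{fv}{G}\,\omega.$$

(ii) If (K.2) holds, the interpolating weights attain this bound for every $\omega$:

$$\lim_{N\to\infty}\mathcal R_N(w^*)=K(0)\int_J\frac{fv}{G}\,\omega.$$

Moreover, without averaging, $nE\int_{\mathbb R}(f_n^*-\widehat f_n)^2\to0$.

**Remark 3.3.** The constant does not depend on $\ell$. For the Epanechnikov kernel, $K(0)<A(K)<\infty$. For the uniform kernel, $A(K)=\infty$, so no weighting reaches the order $1/(n^2h_n)$ when $v(\theta)>0$.

The proof starts from a decomposition of $D_n=n(\widehat f_n-f_n^w)$. Set

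$$U_n\beta=\sum_{i\le n}\pi_{n,i}d_i\beta(Y_i)k_i,\qquad \beta_{n+1}=n\Big(\frac1{G_{n+1}}-\frac1{G_n}\Big),\qquad Z_{n+1}=U_n\beta_{n+1}.$$

Thus $Z_{n+1}$ is the revision of the old terms caused by observation $n+1$. Let $s_n=n^{-1}\sum_{i\le n}h_i^{1-\ell}$ and $\rho_n=s_n/s_{n+1}$. Then $n^bs_n$ has a positive limit, and $1\le\rho_n=1+(b+o(1))/n$. Subtracting (2) from (1) gives

$$D_{n+1}=\rho_n\,(D_n+Z_{n+1}-u_{n+1}k_{n+1}),\tag{5}$$

where $u_n=\rho_{n-1}^{-1}n\pi_{n,n}d_n(w_n-w_n^\circ)$.

Under (K.2), we use the Hilbert space of real functions $x\in L^2$ for which

$$\|x\|_{(n)}^2=\frac1{2\pi}\int\frac{|\mathcal Fx(\xi)|^2}{\phi(h_n\xi)}\,d\xi$$

is finite, with $0/0=0$. The monotonicity of $\phi$ and Fourier inversion give

$$\|x\|_2\le\|x\|_{(n+1)}\le\|x\|_{(n)},\qquad\langle x,K_n(\cdot-y)\rangle_{(n)}=x(y),\qquad\|K_n\|_{(n)}^2=\frac{K(0)}{h_n}.\tag{6}$$

In the next two lemmas, $|\cdot|_n$ is either the $L^2(\mathbb R)$ norm or, under (K.2), the norm $\|\cdot\|_{(n)}$. In both cases $|K_n*x|_n\le\|x\|_2$. From now on, $C$ and $c$ in bounds are positive constants.

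Put $f_J=f1_J$ and $g=f_JG$, so that $g$ is the subdensity of $Y_i$ on $\{d_i=1\}$. For $t\le\theta$, let

$$\psi_i(t)=\frac{(1-\delta_i)1_{\{Y_i<t\}}}{H(Y_i)}-v(t\wedge Y_i).$$

This is the usual influence function of the cumulative censoring hazard. It is bounded and centered, with $E\psi_i(s)\psi_i(t)=v(s\wedge t)$. We also set

$$\varepsilon_n=\|H_n-H\|_\infty+\|Q_n-Q\|_\infty+1/n,\qquad\Omega_n=\{\varepsilon_n\le H(\theta)/4\}.$$

Call a sequence of random functions $\alpha_n$ on $J$ *regular* if it has two properties. First, each moment of $\|\alpha_n\|_\infty$ is bounded in $n$. Second, for each $\eta>0$, there is a finite partition of $J$ into intervals such that, for large $n$, with probability at least $1-\eta$, the oscillation of $\alpha_n$ on each interval is at most $\eta$.

**Lemma 3.4.**

(i) There are $\mathcal A_n$-measurable variables $\Gamma_n$ such that, for all functions $\beta$ and all $x>0$,

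$$|U_n\beta|_n\le\Gamma_n\max_{i\le n}d_i|\beta(Y_i)|,\qquad P(\Gamma_n^2>\|g\|_\infty+x)\le2e^{-cnh_n^2x^2}.$$

(ii) If $(\alpha_n)$ is regular, or is one fixed bounded function, then $E|U_n\alpha_n-K_n*(g\alpha_n)|_n^2\to0$.

**Lemma 3.5.** Let $\overline Z_n=E(Z_{n+1}\mid\mathcal A_n)$.

(i) $|Z_{n+1}|\le\Pi_n$ pointwise, where $\Pi_n$ is $\mathcal A_n$-measurable and $E\|\Pi_n\|_2^2\le C$.

(ii) $E|Z_{n+1}-K_n*(f_J\psi_{n+1})|_n^2\to0$.

(iii) $\sqrt n\,\overline Z_n=K_n*(g\alpha_n)+r_n$, where $E\|\alpha_n\|_\infty^2\le C$ and $E|r_n|_n^2\to0$.

(iv) On $\Omega_n$, $|Z_{n+1}|_n\le C\Gamma_n$ and $|\overline Z_n|_n\le C\Gamma_n\varepsilon_n$.

### 3.2. Frozen weights

For $\varphi\in L^2(\mathbb R)$, put $m_n=E\int\varphi\widetilde f_n$ and

$$\Sigma^2=\frac{(1-b)^2}{1-2b}\Big[\int_J\frac{\varphi^2f}{G}-\Big(\int_J\varphi f\Big)^2\Big],\qquad\tau^2=\iint_{J^2}(\varphi f)(s)(\varphi f)(t)\,v(s\wedge t)\,ds\,dt.$$

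**Theorem 3.6.**

(i) We have

$$\lim_{n\to\infty}nE\int_J(f_n^\circ-\widehat f_n)^2\omega=\frac1{1-2b}\int_Jf^2v\,\omega.$$

(ii) The variable $\sqrt n\,(\int\varphi f_n-m_n)$ converges in law to $N(0,\Sigma^2)$ for $f_n=\widetilde f_n$ and for $f_n=f_n^\circ$. It converges to $N(0,\Sigma^2-\tau^2)$ for $f_n=\widehat f_n$ and, under (K.2), for $f_n=f_n^*$.

**Remark 3.7.** It is well known that estimated censoring weights give a smaller variance than the true ones, see [13]. By (ii), freezing loses exactly this gain, whatever $\ell$ is, and interpolation recovers all of it. A similar cancellation occurs for recursively estimated parameters in forecast evaluation [15].

Theorem 3.6 is deduced from the following expansions.

**Lemma 3.8.** Let $p_{n,j}=\sum_{i=j}^n\pi_{n,i}/i$. Up to remainders that are $o(n^{-1/2})$ in the norm $(E\|\cdot\|_2^2)^{1/2}$,

$$\widehat f_n-\widetilde f_n=f_J\,\frac1n\sum_{j\le n}\psi_j,\qquad f_n^\circ-\widetilde f_n=f_J\sum_{j\le n}p_{n,j}\psi_j.$$

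## 4. UNIFORM ALMOST COMPLETE CONVERGENCE

Recall that $X_n=O_{a.co}(x_n)$ means $\sum_nP(|X_n|>Cx_n)<\infty$ for some $C$. Let $S$ be a compact subset of the interior of $J$. We add the following conditions.

- (F.2) $f$ is twice continuously differentiable on $J$.
- (H.2) $a(3-\ell)<1$.
- (K.3) $K$ is Lipschitz and $\int u^2K(u)\,du<\infty$.

**Theorem 4.1.** Under (F.2), (H.2), (K.2) and (K.3),

$$\sup_{t\in S}|f_n^*(t)-f(t)|=O(h_n^2)+O_{a.co}\Big(\sqrt{\frac{\ln n}{nh_n}}\Big).$$

**Remark 4.2.** The random term is smaller by a factor $\sqrt{h_n}$ than in Theorem 4.5 of [7]. For $\widehat f_n$, this improvement is a routine use of Bernstein's inequality. What is new is that the feedback in (3) preserves the rate.

The theorem results from the decomposition

$$f_n^*-f=(f_n^*-\widehat f_n)+(\widehat f_n-f)\tag{7}$$

and two lemmas.

**Lemma 4.3.** Under (K.2), $\|f_n^*-\widehat f_n\|_\infty=O_{a.co}\big(\sqrt{\ln n/(nh_n)}\big)$.

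**Lemma 4.4.** Under the conditions of Theorem 4.1, $\sup_S|\widehat f_n-f|=O(h_n^2)+O_{a.co}\big(\sqrt{\ln n/(nh_n)}\big)$.

## 5. AN EXAMPLE

Let $T$ and $C$ be standard exponential, with $J=[0,\theta]$, $\ell=1$ and $\omega=1$, and let $K$ satisfy (K.2). Then $v(t)=(e^{2t}-1)/2$, so

$$nE\int_J(f_n^\circ-\widehat f_n)^2\to\frac{e^{-2\theta}-1+2\theta}4,\qquad\mathcal R_N(w^*)\to K(0)\,\frac{e^{2\theta}-1-2\theta}4.$$

Now estimate $P(T\le t)$, for $t\le\theta$, by integrating the density estimator over $[0,t]$. Table 1 gives the limiting variances of Theorem 3.6. All four estimators have the same centering $m_n$.

| Estimator | Limiting variance | $t=1$ | $t=2$ | $t=3$ |
|---|---|---|---|---|
| $\widetilde f_n,\ f_n^\circ$ | $t-(1-e^{-t})^2$ | 0.60 | 1.25 | 2.10 |
| $\widehat f_n,\ f_n^*$ | $(1-e^{-2t})/2$ | 0.43 | 0.49 | 0.50 |

**Tab. 1.** Limiting variances for exponential lifetimes and censoring times.

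The second row is the limiting variance of the Kaplan–Meier estimator itself. The ratio of the two rows is unbounded as $t$ and $\theta$ grow.

## 6. CONCLUSION

Under (K.2), interpolation at the newest observation is an asymptotically optimal way to make the Kaplan–Meier weighted estimator recursive. Our exact constant concerns the time average (4), and the weights (3) are not constrained to be positive. The lower bound holds without (K.2), but we do not know whether it is then attained, in particular for the Epanechnikov kernel.

## 7. APPENDIX

The Dvoretzky–Kiefer–Wolfowitz inequality [10] gives $P(\varepsilon_n>x+1/n)\le4e^{-nx^2/2}$. Hence $\sqrt n\,\varepsilon_n$ has bounded moments and $P(\Omega_n^c)\le Ce^{-cn}$.

We also use an inequality in the style of [12]. If $x$ belongs to a Hilbert space and $Z$ is a random vector with $\|Z\|\le r$, then

$$E\cosh\|x+Z\|\le\exp(\|EZ\|+2r^2)\cosh\|x\|.\tag{8}$$

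Indeed, suppose first that $EZ=0$. We have $\|x+Z\|^2\le\|x\|^2+r^2+2\langle x,Z\rangle$. The right side lies between $(\|x\|-r)^2$ and $(\|x\|+r)^2$, and its mean is their midpoint. Since $\cosh\sqrt{\cdot}$ is increasing and convex, $E\cosh\|x+Z\|\le\cosh\|x\|\cosh r$. Applying this to $x+EZ$ and $Z-EZ$ gives (8).

By iteration and Markov's inequality, independent centered vectors with $\|Z_i\|\le r_i$ satisfy

$$P\Big(\Big\|\sum Z_i\Big\|>x\Big)\le2\exp\Big(-\frac{x^2}{8\sum r_i^2}\Big).\tag{9}$$

### Proof of Lemma 3.4

(i) Use the inner product of $|\cdot|_n$. For $i\le n$, Plancherel's identity gives

$$|k_i|_n^2\le C/h_i,\qquad\int\langle x,K_i(\cdot-y)\rangle^2\,dy\le\|x\|_2^2\le|x|_n^2,$$

because the multiplier involved, $\phi(h_i\xi)$ or $\phi(h_i\xi)/\phi(h_n\xi)$, has modulus at most one. The independent operators $\zeta_i=d_i\,k_i\otimes k_i$ therefore have Hilbert–Schmidt norm at most $C/h_i$, and $\|E\zeta_i\|_{op}\le\|g\|_\infty$.

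Let $\Gamma_n^2=\|\sum_i\pi_{n,i}\zeta_i\|_{op}$. The bound on $|U_n\beta|_n$ follows by applying the Cauchy–Schwarz inequality to $\sum_i\pi_{n,i}d_i\beta(Y_i)\langle x,k_i\rangle$. Since

$$\pi_{n,i}/h_i\le1/(nh_n),\tag{10}$$

the tail bound follows from (9) in the Hilbert–Schmidt norm. As $nh_n^2\to\infty$, each moment of $\Gamma_n$ is bounded.

(ii) Let $\alpha$ be fixed and bounded. By (10), $E|U_n\alpha-EU_n\alpha|_n^2\le C/(nh_n)$. Also $EU_n\alpha=\sum_i\pi_{n,i}K_i*(g\alpha)$. Dominated convergence in the Fourier domain shows that

$$\sup_{n\ge i}|(K_i-K_n)*(g\alpha)|_n\to0\quad\text{as }i\to\infty.$$

Since $\pi_{n,i}\to0$ for each $i$, the claim holds for $\alpha$.

For a regular sequence, the norm in question is at most $C(1+\Gamma_n)\|\alpha_n\|_\infty$, so convergence in probability suffices. Approximate $\alpha_n$ by a step function on the partition associated with $\eta$. With probability at least $1-\eta$, this changes the norm by at most $C(1+\Gamma_n)\eta$. The step function is a combination of finitely many fixed indicators, with coefficients bounded in probability, so the first case applies to it. Let $\eta\to0$. □

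### Proof of Lemma 3.5

Write $(Y,\delta)=(Y_{n+1},\delta_{n+1})$ and work on $\Omega_n$, with $t\le\theta$. There are almost surely no ties. The new observation increases by one the number at risk at each $Y_j<Y$. Therefore

$$\frac{G_n(t)}{G_{n+1}(t)}=\Big(1+\frac{(1-\delta)1_{\{Y<t\}}}{nH_n(Y)}\Big)\prod_{j\le n:\ \delta_j=0,\ Y_j<t\wedge Y}\Big(1-\frac1{n^2H_n(Y_j)^2}\Big).$$

Since $G_n\ge H_n\ge3H(\theta)/4$ on $[0,\theta]$, we obtain, uniformly,

$$\beta_{n+1}(t)=\frac1{G_n(t)}\Big[\frac{(1-\delta)1_{\{Y<t\}}}{H_n(Y)}-\int_{[0,t\wedge Y)}\frac{dQ_n}{H_n^2}\Big]+O(1/n).\tag{11}$$

Moreover, $\ln G_n(t)=-\int_{[0,t)}dQ_n/H_n+O(1/n)$ and $\ln G(t)=-\int_0^tdQ/H$. Integration by parts now gives

$$|G_n-G|\le C\varepsilon_n,\qquad|\beta_{n+1}|\le C,\qquad|\beta_{n+1}-\psi_{n+1}/G|\le C\varepsilon_n.\tag{12}$$

Averaging (11) over $(Y,\delta)$, the conditional mean of $\beta_{n+1}$ is

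$$\overline\beta_n(t)=\frac1{G_n(t)}\Big[\int_{[0,t)}\frac{H_n-H}{H_n^2}\,dQ_n-\int_{[0,t)}\frac{d(Q_n-Q)}{H_n}\Big]+O(1/n).$$

The function $1/H_n$ is bounded and monotone. Another integration by parts shows that $|\overline\beta_n|\le C\varepsilon_n$ and that, on each closed interval $I\subset J$,

$$\operatorname{osc}_I\overline\beta_n\le C\big(\varepsilon_nQ_n(I)+\operatorname{osc}_I(Q_n-Q)+1/n\big).$$

By Donsker's theorem and the continuity of $Q$, the sequence $\alpha_n=\sqrt n\,\overline\beta_n1_{\Omega_n}$ is regular.

Outside $\Omega_n$, we still have $|\beta_{n+1}(Y_i)|\le n^2$ for $i\le n$, and this event is exponentially rare. The four claims now follow from Lemma 3.4. For (i), take $\Pi_n=(C+n^21_{\Omega_n^c})U_n1$. For (ii), use (12), apply Lemma 3.4(ii) to $\psi_{n+1}/G$ conditionally on $(Y,\delta)$, and integrate by dominated convergence. For (iii) and (iv), use (12) and the identity $\overline Z_n=U_n\overline\beta_n$ on $\Omega_n$. □

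### Proof of Theorem 3.2(i)

We may assume that the lower limit is finite, and let $N$ run through a subsequence that attains it. Put $y_n=E\int_JD_n^2$. All $y_n$ are finite, and $\sum_{n\le N}h_ny_n=O(N)$. Among the last $\lceil N/\ln N\rceil$ indices, some $M$ satisfies $h_My_M\le C\ln N$. Thus

$$M\sim N,\qquad y_M=o(N).\tag{13}$$

We drop the index $n+1$ from $Y,d,k,u,h,Z$ and put $X=D_n+Z$. Note that $u=0$ when $d=0$. We have $|X|\le|D_n|+\Pi_n$, and this majorant is independent of $(Y,d)$. For every nonrandom $L\in L^1$, Young's inequality therefore gives

$$E\big[d\,(|L|*|1_JX|)(Y)^2\big]\le C\|L\|_1^2(1+y_n),\qquad E\big[d\,(|L|*|Z|)(Y)^2\big]\le C\|L\|_1^2.\tag{14}$$

By Lemma 3.5(iii),

$$E\big(\|1_JD_n\|_2\|\overline Z_n\|_2\big)\le C\sqrt{y_n/n}\le C(nh_n)^{-1/2}(1+h_ny_n).\tag{15}$$

*Step 1. The corrections $u$ are small on average.* By (K.1), $\|1_Jk\|_2^2\ge c/h$ when $Y\in J$. From (5) and $\rho_n\ge1$,

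$$\|1_JD_{n+1}\|_2^2\ge\|1_JX\|_2^2+\frac{cu^2}{2h}-\frac{2h}c\,d\Big(\int_JXk\Big)^2.$$

With (14) and (15), this yields $cEu^2/(2h)\le y_{n+1}-y_n+C(1+h_ny_n)$. Hence the numbers

$$\lambda_n=1+h_ny_n+Eu_{n+1}^2/h_{n+1}$$

are finite and satisfy $\sum_{n<M}\lambda_n=O(N)$. Consequently, terms of the form $o(1)\lambda_n$ have sum $o(N)$ over $n<M$.

*Step 2. A quadratic form.* Fix a polynomial $q$ with $q(x)>0$ and $|x|q(x)\le1$ on $[-1,1]$. Let $R_n$ be the operator with Fourier multiplier $q(\phi(h_n\xi))$. It is a polynomial in the convolution by $K_n$. It is therefore the convolution by a symmetric signed measure $\nu_n$, whose total variation is bounded in $n$.

Define the inner product $[x,x']_n=\int x\,R_nx'$, with norm $[x]_n$, and let $L_n=R_nK_n$. Then $L_n=h_n^{-1}L(\cdot/h_n)$ for a fixed even $L\in L^1\cap L^2$, and

$$[x,K_n(\cdot-y)]_n=(L_n*x)(y),\qquad\|L_n*x\|_2\le\|x\|_2,\qquad[K_n(\cdot-y)]_n^2=A_q/h_n,$$

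where $A_q=\frac1{2\pi}\int\phi^2q(\phi)$. By (K.1), $K_n\ge(h_{n+1}/h_n)K_{n+1}$. Hence $\|K_{n+1}-K_n\|_1\le C/n$ and

$$\|R_{n+1}-R_n\|_{op}\le C/n.\tag{16}$$

Fix a continuous function $\chi$ on $\mathbb R$ that vanishes outside $J$ and satisfies $\chi^2g\le\omega$ on $J$. Extend $\sqrt g$ from $J$ to a continuous function $\gamma$, constant on each side of $J$. Let $\mu$ be a bounded modulus of continuity for both $\chi$ and $\gamma$, viewed as an even function. We have

$$|\gamma\,(L_n*x)-L_n*(\gamma x)|\le(\mu|L_n|)*|x|,\qquad\|\mu L_n\|_1\to0.$$

Thus, uniformly over functions $x$ that vanish outside $J$,

$$\int(L_n*x)^2g\le\int x^2g+o(1)\|x\|_2^2.\tag{17}$$

*Step 3. What one weight can remove.* Here all brackets have index $n+1$. Write $\chi k=\chi(Y)k+e$. Then $|e|\le(\mu K_{n+1})(\cdot-Y)$, where $\|\mu K_{n+1}\|_1\to0$ and $h\|\mu K_{n+1}\|_2^2\to0$. In particular, $[k,e]=o(1/h)$ uniformly in $Y$.

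Expand the square and minimize $[\chi X-sk]^2$ over $s\in\mathbb R$. For every value of $u$, we get

$$[\chi D_{n+1}]^2\ge[\chi X]^2-\frac h{A_q}\,d\,\big(L_{n+1}*(\chi X)\big)(Y)^2-2|u[\chi X,e]|-o(1)\frac{u^2}h.\tag{18}$$

We take expectations term by term. The last term contributes $o(1)\lambda_n$. So does the third, by the Cauchy–Schwarz inequality and (14) applied to $|\nu_{n+1}|*(\mu K_{n+1})$, whose $L^1$ norm tends to zero.

For the second term, split $X=D_n+Z$. Use (17) for $D_n$ and (14) for $Z$. The cross term is $O(h\sqrt{y_n})$, and we find

$$h\,E\big[d\,\big(L_{n+1}*(\chi X)\big)(Y)^2\big]\le h_nE\int_JD_n^2\,\omega+o(1)\lambda_n.$$

For the first term, note that $K_n*x\to x$ and $R_nx\to q(1)x$ for every $x\in L^2$. By Lemma 3.5(ii) and dominated convergence, $E[\chi Z]^2\to q(1)\int_J\chi^2f^2v$. Set $W_n=E[\chi D_n]_n^2$. Using (15) and (16), we obtain

$$E[\chi X]^2\ge W_n+q(1)\int_J\chi^2f^2v-o(1)\lambda_n.$$

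Inequality (18) thus becomes

$$W_{n+1}-W_n\ge q(1)\int_J\chi^2f^2v-\frac{h_n}{A_q}E\int_JD_n^2\,\omega-o(1)\lambda_n.$$

*Step 4. Summation.* Sum over $n<M$. Since $W_M\le Cy_M=o(N)$ by (13),

$$\liminf_N\mathcal R_N(w)\ge q(1)A_q\int_J\chi^2f^2v.$$

Let $\chi^2$ increase to $\omega/g$ in the interior of $J$. For $0<\eta<1$, let $q$ tend uniformly from below to $1/\max(|x|,\eta)$. As $\phi\in L^2$,

$$q(1)A_q\to\frac1{2\pi}\int\frac{\phi^2}{\max(|\phi|,\eta)}.$$

This increases to $A(K)$ as $\eta\downarrow0$. Finally, $f^2/g=f/G$ on $J$. □

### Proof of Theorem 3.2(ii)

Keep the same abbreviations, and set

$$c_n=\frac{h_n}{K(0)},\qquad V_n=E\|D_n\|_{(n)}^2,\qquad z_n=c_nE\int D_n^2g,\qquad\sigma^2=\int_Jf^2v.$$

These quantities are finite, since each $w_n^*$ is bounded. When $d=1$, rule (3) gives $D_{n+1}(Y)=0$. By (6), $X-uk$ is then the orthogonal projection of $X$ on $k^\perp$ for $\|\cdot\|_{(n+1)}$. Pythagoras' theorem and the monotonicity of the norms give

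$$s_{n+1}^2\|D_{n+1}\|_{(n+1)}^2\le s_n^2\big(\|X\|_{(n)}^2-c_{n+1}\,d\,X(Y)^2\big).\tag{19}$$

We have $E[dD_n(Y)^2]=z_n/c_n$, and $E[dZ(Y)^2]\le C$ by Lemma 3.5(i). Hence

$$c_{n+1}E[dX(Y)^2]\ge z_n-o(1)(1+z_n).$$

Lemma 3.5(ii) gives $E\|Z\|_{(n)}^2\le\sigma^2+o(1)$. By (6), $\langle D_n,K_n*(g\alpha_n)\rangle_{(n)}=\int D_ng\alpha_n$. Lemma 3.5(iii) therefore gives

$$|E\langle D_n,Z\rangle_{(n)}|\le C\sqrt{z_n/(nc_n)}+o(1)\sqrt{V_n/n}.$$

Inserting these three bounds in (19), we obtain

$$s_{n+1}^2V_{n+1}\le s_n^2\big\{V_n+\sigma^2-z_n+o(1)(1+z_n+V_n/n)\big\}.\tag{20}$$

Choose $b'\in(2b,1)$. For large $n$, (20) implies $V_{n+1}\le(1+b'/n)V_n+C$, so $V_n=O(n)$ by induction. Since $\sum_{n<N}s_n^2\sim Ns_N^2/(1-2b)\to\infty$, summing (20) yields

$$s_N^2V_N+(1-o(1))\sum_{n<N}s_n^2z_n\le(\sigma^2+o(1))\sum_{n<N}s_n^2.\tag{21}$$

Part (i) with $\omega=g$ says that $\liminf N^{-1}\sum_{n\le N}z_n\ge\sigma^2$. As $s_n$ is nonincreasing, Abel summation gives the same lower bound for the averages weighted by $s_n^2$. Comparison with (21) forces

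$$V_N=o(N),\qquad\sum_{n\le N}s_n^2(z_n-\sigma^2)=o(Ns_N^2).$$

The first relation and (6) give $nE\|f_n^*-\widehat f_n\|_2^2\to0$. Since $\rho_n^2-1=O(1/n)$, another Abel summation turns the second into $N^{-1}\sum_{n\le N}z_n\to\sigma^2$. This is the claimed limit for $\omega=g$.

For general $\omega$, choose $\Lambda$ such that $\Lambda g-\omega>0$ on $J$. Part (i) bounds from below the risks associated with $\omega$ and with $\Lambda g-\omega$. Their sum converges to the sum of the two bounds, so each risk converges to its bound. □

### Proof of Lemma 3.8

Let $\Psi_n=\sum_{j\le n}\psi_j$. We use two classical facts, valid under (C.1). On $[0,\theta]$, the process $\sqrt n(G_n-G)$ converges weakly to a continuous Gaussian process [3], and $G_n-G=-G\Psi_n/n+o_P(n^{-1/2})$ uniformly [9].

Together with (12) and the bound $\sup_J|\Psi_n|\le Cn\varepsilon_n$, they show that $\alpha_n^\circ=\sqrt n(1/G_n-1/G)1_{\Omega_n}$ is regular and that

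$$E\|g\alpha_n^\circ-n^{-1/2}f_J\Psi_n\|_2^2\to0.$$

By independence,

$$n^{-1}E\|K_n*(f_J\Psi_n)-f_J\Psi_n\|_2^2=E\|K_n*(f_J\psi_1)-f_J\psi_1\|_2^2\to0,$$

and the same holds with $K_{n+1}$. Since $\widehat f_n-\widetilde f_n=U_n(1/G_n-1/G)$, Lemma 3.4 gives the first expansion.

Next, $f_n^\circ-\widetilde f_n=\sum_i\pi_{n,i}\xi_i$, where $\xi_i=d_i(1/G_i-1/G)(Y_i)\,k_i$. Put $\xi_1'=0$ and

$$\xi_{i+1}'=i^{-1/2}d_{i+1}\alpha_i^\circ(Y_{i+1})k_{i+1}.$$

In the norm of the lemma, (12) and the bound on $P(\Omega_i^c)$ give $\xi_i-\xi_i'=O(i^{-1}h_i^{-1/2})=o(i^{-1/2})$. The preceding limits give

$$E(\xi_{i+1}'\mid\mathcal A_i)=i^{-1/2}K_{i+1}*(g\alpha_i^\circ)=f_J\Psi_{i+1}/(i+1)+o(i^{-1/2}).$$

As $b<1/2$, we have $\sum_i\pi_{n,i}\,o(i^{-1/2})=o(n^{-1/2})$.

The differences $\xi_i'-E(\xi_i'\mid\mathcal A_{i-1})$ are orthogonal, with second moments $O(1/(ih_i))=o(1)$. Their weighted sum has second moment $\sum_i\pi_{n,i}^2\,o(1)=o(1/n)$. What remains is $f_J\sum_i\pi_{n,i}\Psi_i/i=f_J\sum_jp_{n,j}\psi_j$. □

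### Proof of Theorem 3.6

Exchanging sums, we find

$$\sum_jp_{n,j}=1,\qquad\sum_jp_{n,j}^2=2\sum_j\pi_{n,j}p_{n,j}-\sum_i\frac{\pi_{n,i}^2}i.\tag{22}$$

The last sum is $o(1/n)$, and

$$n\sum_j\pi_{n,j}p_{n,j}=\sum_i\pi_{n,i}\frac{s_i}{s_n}\to\frac{1-b}{1-2b}.$$

Hence $n\sum_j(p_{n,j}-1/n)^2\to1/(1-2b)$. With Lemma 3.8, this proves (i).

For (ii), define the i.i.d. centered pairs

$$A_j=\frac{d_j\varphi(Y_j)}{G(Y_j)}-\int_J\varphi f,\qquad B_j=\int_J\varphi f\psi_j.$$

Then $EB_j^2=\tau^2$. On $\{d_j=1\}$ we have $\psi_j(t)=-v(t\wedge Y_j)$, so $EA_jB_j=-\tau^2$. Since $K_j*\varphi\to\varphi$ in $L^2$, Lemma 3.8 gives

$$\int\varphi f_n-m_n=\sum_{j\le n}(\pi_{n,j}A_j+p_jB_j)+o_P(n^{-1/2}),$$

with $p_j=0$, $p_{n,j}$ and $1/n$ for $\widetilde f_n$, $f_n^\circ$ and $\widehat f_n$ respectively. The variance of the sum, multiplied by $n$, is

$$n\sum_j\pi_{n,j}^2\,EA_1^2-\tau^2\,n\Big(2\sum_j\pi_{n,j}p_j-\sum_jp_j^2\Big).$$

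The first term tends to $\Sigma^2$. The coefficient of $-\tau^2$ tends to $0$ in the first two cases, by (22), and equals $1$ in the third. All $\pi_{n,j}$ and $p_j$ are $O(n^{b-1}\ln n)=o(n^{-1/2})$, so Lindeberg's theorem applies. The case of $f_n^*$ follows from the last assertion of Theorem 3.2. □

### Proof of Lemma 4.3

Let $\Delta_n=s_n\|D_n\|_{(n)}$. By (19),

$$\Delta_{n+1}\le\|s_nD_n+s_nZ_{n+1}\|_{(n)}.$$

We have $D_1=0$ and, almost surely, $\|Z_{n+1}\|_{(n)}\le Cn^3$. For $m=\lceil N^{(1-2b)/8}\rceil$, it follows that $\Delta_m\le Cm^4\le CN^{1/2-b}$.

For $m\le n<N$, consider the $\mathcal A_n$-measurable events

$$\mathcal E_n=\big\{\Gamma_n^2\le\|g\|_\infty+1,\ \ \varepsilon_n\le4\sqrt{\ln N/n}\big\}.$$

Their intersection $\mathcal E$ has probability $1-O(N^{-2})$, and $\mathcal E_n\subset\Omega_n$ for large $N$. Apply (8) conditionally at each step, with the bounds of Lemma 3.5(iv). For $\lambda=N^{b-1/2}\sqrt{\ln N}$, we get

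$$E\big[1_{\mathcal E}\cosh(\lambda\Delta_N)\big]\le\exp\Big(C\lambda N^{1/2-b}+C\lambda\sum_{n<N}s_n\sqrt{\frac{\ln N}n}+C\lambda^2\sum_{n<N}s_n^2\Big)\le N^{C'}.$$

Thus $P(\lambda\Delta_N>(C'+2)\ln N)=O(N^{-2})$, which gives $\|D_N\|_{(N)}=O_{a.co}(\sqrt{N\ln N})$. The lemma follows because, by (6),

$$\|x\|_\infty\le\sqrt{K(0)/h_N}\,\|x\|_{(N)}.\tag{23}$$

□

### Proof of Lemma 4.4

On $\Omega_n$, Lemma 3.4(i), (12) and (23) give $\|\widehat f_n-\widetilde f_n\|_\infty\le C\Gamma_n\varepsilon_n/\sqrt{h_n}$. This has the required almost complete order.

By (10), the independent summands of $\widetilde f_n(t)$ are bounded by $C/(nh_n)$, and so is the sum of their variances. By (K.3), $\widetilde f_n$ and $E\widetilde f_n$ are Lipschitz with constant $C/h_n^2\le Cn$. Bernstein's inequality on a grid of mesh $n^{-2}$ gives

$$\sup_S|\widetilde f_n-E\widetilde f_n|=O_{a.co}\big(\sqrt{\ln n/(nh_n)}\big).$$

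Finally, (F.2) implies $|f_J(t-u)-f(t)+uf'(t)|\le Cu^2$ for all $t\in S$ and $u\in\mathbb R$. Since $K$ is even, $\sup_S|E\widetilde f_n-f|\le C\sum_i\pi_{n,i}h_i^2$, which is $O(h_n^2)$ by (H.2). □
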